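\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath,latexsym}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{cor}[thm]{Corollary}
\newcommand\Z{{\mathbb Z}}
\newcommand\R{{\mathbb R}}
\newcommand\E{{\mathbb E}}
\newcommand\Sp{{\mathbb S}}
\newcommand\T{{\mathcal T}}
\newcommand\F{{\mathcal F}}
\newcommand\pf{\par\noindent{\bf Proof.}\ }
\newcommand\fin{\hfill$\Box$\par\medskip}

\title{Isotropy and identification of deformed random fields from excursion sets at one level and one scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
Let $X$ be a stationary and isotropic random field on $\R^d$, $d\ge2$, and let $\theta$ be a locally bi-Lipschitz homeomorphism fixing the origin. For smooth planar Gaussian fields and $\mathcal C^2$ diffeomorphisms, Fournier proved that $X\circ\theta$ is isotropic if the mean Euler characteristic of its excursion sets is rotation invariant at all levels and over all rectangles. We prove that one level and segments of one fixed length $\ell$ suffice, in every dimension $d\ge2$. Gaussianity is not needed: we require $\mathcal C^1$ paths and a regular level set of finite positive intensity. The same data determine $\theta$ up to an isometry, and up to a similarity when the law of $X$ is unknown. These results hold inside any centered ball of radius at least $\ell$. For identification in even dimension, this radius is optimal. In Fournier's setting, isotropy is also characterized by one level, one irrational rotation and the congruent copies of a single T-shaped domain.

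\vspace{1cm}

Composing a stationary and isotropic field $X$ with a deterministic bijection $\theta$ of its index set is a standard way to model spatial data whose behaviour varies with position and direction. The deformed field $X_\theta=X\circ\theta$ goes back to Sampson and Guttorp \cite{SG}. Its covariance structure is examined in \cite{PS}, and planar deformations are estimated from one densely observed realization in \cite{AS,AC}. On the sphere, the deformations that preserve isotropy are determined in \cite{DKO}.

We are concerned with the information carried by the numbers
\[
m_\theta(T)=\E[\chi(A_u(X_\theta,T))],\qquad A_u(X_\theta,T)=\{x\in T: X(\theta(x))\ge u\},
\]
where $\chi$ is the Euler characteristic. For linear deformations, inference from level sets or excursion sets is developed in \cite{Ca,Be,ADD}. For nonlinear ones, the strongest characterization of isotropy through $m_\theta$ that we know of is Theorem 4.4 of Fournier \cite{F}, which relies on a differential system solved by Briant and Fournier \cite{BF}. It concerns a smooth planar Gaussian field and a $\mathcal C^2$ diffeomorphism. If $m_\theta(\rho(T))=m_\theta(T)$ for all levels, all rectangles $T$ and all rotations $\rho$, then $\theta$ is a so-called spiral deformation and $X_\theta$ is isotropic. Method 5.2 of \cite{F} also recovers the Jacobian matrix at each point, up to a rotation and a choice between two values.

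Both arguments in \cite{F} differentiate with respect to the size of $T$, which turns the data into pointwise information. We ask what remains true when the size is frozen. Over a segment $S$, the number $m_\theta(S)$ is an affine function of the length of $\theta(S)$. Sliding a segment of length $\ell$ along its line shows only that the speeds of two deformations with the same data differ by an $\ell$-periodic function of mean zero. Such a difference need not vanish: the map $(x_1+\varepsilon\sin(2\pi x_1/\ell),x_2)$ preserves the length of every horizontal or vertical segment of length $\ell$.

The core of this paper is Proposition \ref{rigid}, which rules this out as soon as the direction of the segment can vary in an open set, however small. It is a nonlinear relative of the Pompeiu problem \cite{BST}, and it recalls the Beckman--Quarles theorem \cite{BQ}, with arc length in place of distance and two unknown maps. Two known principles enter its proof. First, smoothness along a bracket-generating pair of foliations implies smoothness; see Katok and Spatzier \cite{KS}. Second, algebraicity propagates along chains of leaves, an idea from CR geometry \cite{SS,BER,Me}. We prove the versions that we need, and then use a symmetry argument to eliminate the periodic term.

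There are two main results. Theorem \ref{main} characterizes isotropy and spiral deformations using one level, one segment length, and any set of rotations generating a dense subgroup. It holds for $d\ge2$, for locally bi-Lipschitz deformations, and for fields satisfying Assumption \textbf{(A)} below. In the setting of \cite{F}, its corollaries replace all rectangles by the copies of a square and a domino (Corollary \ref{boxes}), or of one T-shaped domain (Corollary \ref{tee}). Under the assumptions of Theorem \ref{main}, Theorem \ref{ident} identifies $\theta$ up to one global isometry or similarity. Example \ref{sharp} shows that its observation radius cannot be lowered in even dimension. All these statements concern exact expectations; we do not construct estimators.

\section{Notations and assumptions}

Throughout, $d\ge2$, the level $u$ and the length $\ell>0$ are fixed. We write $|\cdot|_k$ for the $k$-dimensional Hausdorff measure, $\Sp^{d-1}$ for the unit sphere, and $B_R$ for the open ball of radius $R$ centered at $0$, with $B_\infty=\R^d$. A similarity is a positive multiple of an affine isometry.

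A \emph{deformation} is a bijection $\theta$ of $\R^d$ such that $\theta(0)=0$ and $\theta,\theta^{-1}$ are locally Lipschitz. Its Jacobian matrix $J_\theta$ exists almost everywhere, and we set it equal to the identity elsewhere.

Assumption \textbf{(A)} on the pair $(X,u)$ is the following:
\[
\left\{
\begin{aligned}
&\text{the law of $X$ is invariant under translations and under $SO(d)$,}\\
&\text{almost surely, $X$ is $\mathcal C^1$ and $\nabla X\ne0$ on $\Sigma=\{X=u\}$,}\\
&s:=\E\big[|\Sigma\cap[0,1]^d|_{d-1}\big]\in(0,\infty).
\end{aligned}
\right.
\]
By Bulinskaya's lemma and Rice's formula \cite{AT}, it holds at every level for stationary isotropic Gaussian fields with non-constant $\mathcal C^2$ paths. By Sard's theorem and the coarea formula, it holds on a set of levels of positive measure for every stationary isotropic $\mathcal C^d$ field with $0<\E\|\nabla X(0)\|<\infty$.

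We call \emph{planar Gaussian setting} the framework of \cite{F}. There, $d=2$ and the deformations are $\mathcal C^2$ diffeomorphisms. The field is stationary, isotropic, Gaussian, centered and $\mathcal C^2$, with unit variance. Its gradient has covariance $I_2$, and its first and distinct second derivatives have a non-degenerate joint law.

The Euler characteristic of a compact set is computed in rational \v Cech cohomology, and is defined when this cohomology has finite dimension. It takes its usual value on triangulable sets. By the Mayer--Vietoris sequence,
\begin{equation}\label{add}
\chi(A\cup A')+\chi(A\cap A')=\chi(A)+\chi(A'),
\end{equation}
and if three of these terms are defined, so is the fourth. Since $\chi$ is a topological invariant, $m_\theta(\rho(T))=m_{\theta\circ\rho}(T)$ for $\rho\in SO(d)$.

\begin{defn}\label{adm}
A family $\T$ of segments is admissible, with domain $D$, if
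\[
\T=\{[x,x+\ell v]:(x,v)\in\mathcal O\}
\]
for a non-empty open set $\mathcal O\subset\R^d\times\Sp^{d-1}$ whose projection $D$ on $\R^d$ is connected and contains every segment of $\T$.
\end{defn}

\begin{ex}\label{exadm}\rm
The segments of length $\ell$ with direction in a given non-empty open subset of $\Sp^{d-1}$ form an admissible family with domain $\R^d$. If $R>\ell$, the segments of length $\ell$ contained in $B_R$ form an admissible family with domain $B_R$. Those contained in $B_\ell\setminus\{0\}$ form an admissible family with domain $B_\ell\setminus\{0\}$. In the last two cases, from $x\ne0$ one takes $v$ close to $-x/\|x\|$.
\end{ex}

Finally, $G$ denotes a subset of $SO(d)$ that generates a dense subgroup. For $d=2$, one rotation of angle outside $\pi\mathbb Q$ will do; we call it an irrational rotation. For $d\ge3$, two suitable rotations will do \cite{Ku}.

\section{Which deformations are compatible with rotations?}

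For $d=2$ and $R=\infty$, the next definition agrees with Definition 2.2 of \cite{F}.

\begin{defn}
A deformation $\theta$ is spiral on $B_R$ if
\[
\theta(rv)=f(r)M(r)v,\qquad 0<r<R,\quad v\in\Sp^{d-1},
\]
where $f$ is positive, continuous and strictly increasing, $M:(0,R)\to O(d)$ is continuous, and $M$ is constant if $d\ge3$.
\end{defn}

The following proposition carries the geometric part of \cite[Theorem 2.5]{F} over to any dimension.

\begin{prop}\label{spiral}
A deformation $\theta$ is spiral on $B_R$ if and only if, for each $\rho\in G$, there is $\pi(\rho)\in O(d)$ such that
\begin{equation}\label{equiv}
\theta\circ\rho=\pi(\rho)\circ\theta\quad\text{on }B_R.
\end{equation}
In this case, for every isotropic field $X$, the law of $X_\theta$ on $B_R$ is invariant under $SO(d)$.
\end{prop}
\pf
If $\theta$ is spiral and $\rho\in SO(d)$, the rotation $M(r)\rho M(r)^{-1}$ does not depend on $r$: when $d=2$, it equals $\rho^{\det M(r)}$. This gives (\ref{equiv}) with $\pi(\rho)\in SO(d)$, and the last assertion follows.

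Conversely, the rotations $\rho$ for which (\ref{equiv}) has a solution form a subgroup. It is closed because $O(d)$ is compact, so it is $SO(d)$. As $\theta(B_R)$ spans $\R^d$, the matrix $\pi(\rho)$ is unique, and $\pi$ is a continuous, hence smooth, homomorphism.

By (\ref{equiv}), $f(r)=\|\theta(rv)\|$ does not depend on $v$. The map $h_r(v)=\theta(rv)/f(r)$ is a continuous injection of the sphere into itself, hence a bijection. It is smooth since $h_r(\rho v)=\pi(\rho)h_r(v)$. The pull-back of the round metric by $h_r$ is $SO(d)$-invariant, so it is a constant multiple of the round metric. Comparing volumes shows that the constant is $1$. Thus $h_r$ is given by a matrix $M(r)\in O(d)$, which is continuous in $r$.

The function $f$ is continuous, injective and tends to $0$ at $0$, so it is strictly increasing. Moreover $\pi(\rho)=M(r)\rho M(r)^{-1}$ for all $r$, so $M(r')^{-1}M(r)$ commutes with $SO(d)$. If $d\ge3$, this matrix is $\pm I_d$, and $M$ is constant by continuity.
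\fin

\section{Euler expectation over segments and boxes}

We begin with a form of the classical stereological intersection formula (see \cite{SW}). We include a proof because our curves are only Lipschitz. Let $\omega$ be the uniform probability on $\Sp^{d-1}$, and put
\[
p=\mathbb P(X(0)\ge u),\qquad \kappa=\frac s2\int|n_1|\,\omega(dn)>0.
\]

\begin{prop}\label{cross}
Under \textbf{(A)}, for every deformation $\theta$ and every segment $S$,
\begin{equation}\label{seg}
m_\theta(S)=p+\kappa\,|\theta(S)|_1.
\end{equation}
\end{prop}
\pf
Let $\gamma:[0,1]\to\theta(S)$ be an injective Lipschitz parametrization, and let $N(z)$ be the number of $t$ with $\gamma(t)+z\in\Sigma$. Put $n=\nabla X/\|\nabla X\|$ on $\Sigma$. The Lipschitz map $\Gamma(t,y)=y-\gamma(t)$ on $[0,1]\times\Sigma$ has Jacobian $|\gamma'(t)\cdot n(y)|$. With $Q=[0,1]^d$, the area formula gives
\[
\int_QN(z)\,dz=\int_0^1\int_{\Sigma\cap(Q+\gamma(t))}|\gamma'(t)\cdot n(y)|\,dy\,dt.
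\]
By stationarity and isotropy, the expected image of the surface measure of $\Sigma$ under $y\mapsto(y,n(y))$ is $s\,\mathrm{Leb}\otimes\omega$. Therefore $\E[N(0)]=2\kappa|\theta(S)|_1$.

Consider the pairs $(t,y)$ for which $t\in\{0,1\}$, or $\gamma'(t)$ does not exist, or $\gamma'(t)\cdot n(y)=0$. By the area formula, their image under $\Gamma$ is Lebesgue null. By Fubini's theorem and stationarity, this image almost surely misses $0$. Hence $X\circ\gamma-u$ almost surely has finitely many zeros, all interior, and changes sign at each of them. Counting the endpoints of the excursion intervals gives
\[
2\chi(A_u(X_\theta,S))=N(0)+\mathbf 1_{\{X(\gamma(0))\ge u\}}+\mathbf 1_{\{X(\gamma(1))\ge u\}}.
\]
Taking expectations proves (\ref{seg}).
\fin

Segments can be recovered from boxes of fixed size. Fix $b>0$. Let $\mathcal B$ be the family of rectangular boxes, in all positions, whose edge lengths are $\ell,b_2,\dots,b_d$ with $b_i\in\{b,2b\}$. It consists of $d$ congruence classes. For $d=2$ and $b=\ell$, these are a square and a domino.

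\begin{lem}\label{incl}
Suppose that $m_\theta(T)$ and $m_\eta(T)$ exist, are finite and are equal for all $T\in\mathcal B$. Then $m_\theta(S)=m_\eta(S)$ for every segment $S$ of length $\ell$.
\end{lem}
\pf
Take orthonormal vectors $e_2,\dots,e_d$ perpendicular to $S$. Applying (\ref{add}) once in each of these directions gives
\[
m_\theta(S)=\sum(-1)^{\#\{i\,:\,I_i=[-b,b]\}}\,m_\theta(S+I_2e_2+\dots+I_de_d),
\]
where each $I_i$ ranges over $[-b,0]$, $[0,b]$ and $[-b,b]$. The same formula holds for $\eta$.
\fin

In the planar Gaussian setting these means exist. Formulas (6) and (7) of \cite{F}, which come from \cite[Theorem 12.4.2]{AT}, give $\kappa=e^{-u^2/2}/(2\pi)$ and, for every rectangle $T$,
\begin{equation}\label{rect}
m_\theta(T)=p+\frac\kappa2\,|\theta(\partial T)|_1+\frac{u\,e^{-u^2/2}}{(2\pi)^{3/2}}\,|\theta(T)|_2.
\end{equation}

\section{$\chi$-isotropy at a fixed scale}

We weaken Definition 4.1 of \cite{F} by fixing the level and restricting the test sets and the rotations.

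\begin{defn}
Let $\T$ be a family of compact sets. A deformation $\theta$ is $\chi$-isotropic for $(\T,G)$ if, for all $T\in\T$ and $\rho\in G$, the means $m_\theta(\rho(T))$ and $m_\theta(T)$ exist, are finite and are equal.
\end{defn}

\begin{thm}\label{main}
Let $d\ge2$, let $(X,u)$ satisfy \textbf{(A)}, and let $\T$ be an admissible family of segments of length $\ell$ whose domain is a dense subset of $B_R$, where $R\le\infty$. For a deformation $\theta$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\theta$ is $\chi$-isotropic for $(\T,G)$;
\item[(ii)] $\theta$ is spiral on $B_R$;
\item[(iii)] the law of $X_\theta$ on $B_R$ is invariant under $SO(d)$.
\end{enumerate}
\end{thm}

By Example \ref{exadm}, every $R\ge\ell$ is allowed. The theorem will follow from a deterministic statement.

\begin{prop}\label{rigid}
Let $\T$ be admissible with domain $D$. Let $\theta,\eta$ be deformations and let $c\in\R$ be such that
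\[
|\theta(S)|_1-|\eta(S)|_1=c\qquad\text{for all }S\in\T.
\]
If $c=0$, then $\eta=\sigma\circ\theta$ on $D$ for an affine isometry $\sigma$. If $c\ne0$, then each of $\theta$ and $\eta$ coincides on $D$ with a similarity.
\end{prop}

We prepare its proof with three lemmas in the plane. Let $\mathcal Q$ be the open cone of positive definite quadratic forms on $\R^2$. For a compact $K\subset\mathcal Q$, let
\[
\F_K=\{\sqrt q-\sqrt r: q,r\in K\}\subset\mathcal C(\Sp^1).
\]
This set is compact. Writing $v=(\cos\varphi,\sin\varphi)$, its elements are even in $v$, and they extend holomorphically in $\varphi$ to a common strip with a common bound.

In the three lemmas, $U\subset\R^2$ and $I\subset\Sp^1$ are non-empty open sets, $\Omega=U\cup(U+I)$, and $H:\Omega\times\Sp^1\to\R$ is a Borel function such that $H(x,\cdot)\in\F_K$ for all $x$ and
\begin{equation}\label{per}
H(x+v,v)=H(x,v)\qquad\text{for almost all }(x,v)\in U\times I.
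\end{equation}

\begin{lem}\label{smooth}
After a change of $H(x,\cdot)$ for $x$ in a null set, the map $x\mapsto H(x,\cdot)$ is continuous from $\Omega$ to $\F_K$, the function $H$ is $\mathcal C^\infty$ on $U\times I$, and (\ref{per}) holds everywhere on $U\times I$.
\end{lem}
\pf
Let $\psi\in\mathcal C_c^\infty(U\times I)$. Put $F=\psi H$ and $F_1(y,v)=F(y-v,v)$. By (\ref{per}), $F_1(y,v)=\psi(y-v,v)H(y,v)$ almost everywhere. Hence $\partial_\varphi^kF$ and $\partial_\varphi^kF_1$ belong to $L^2(\R^2\times\Sp^1)$ for every $k$. Their Fourier transforms in the first variable satisfy $\hat F_1(\xi,\cdot)=E_\xi\hat F(\xi,\cdot)$, where $E_\xi$ is the unitary operator of multiplication by $e^{-i\xi\cdot v}$ on $L^2(\Sp^1)$.

The circle splits into four arcs, on each of which either the second or the third derivative of $\varphi\mapsto\xi\cdot v+n\varphi$ has modulus at least $\|\xi\|/\sqrt2$. By van der Corput's lemma \cite[Chapter VIII]{St}, all entries of $E_\xi$ in the Fourier basis are bounded by $C\|\xi\|^{-1/3}$ when $\|\xi\|\ge1$.

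Let $\Pi$ be the projection on the frequencies $|n|\le N=\|\xi\|^{1/4}$. For large $\|\xi\|$,
\[
\|\Pi E_\xi\Pi\|\le C(2N+1)\|\xi\|^{-1/3}\le\tfrac12.
\]
For $g$ in the Sobolev space of order $k$ on the circle, it follows that
\begin{align*}
\|g\|_2=\|E_\xi g\|_2
&\le\|(1-\Pi)E_\xi g\|_2+\|(1-\Pi)g\|_2+\|\Pi E_\xi\Pi g\|_2\\
&\le N^{-k}\big(\|\partial_\varphi^kE_\xi g\|_2+\|\partial_\varphi^kg\|_2\big)+\tfrac12\|g\|_2.
\end{align*}
Taking $g=\hat F(\xi,\cdot)$, we obtain $\|\xi\|^{k/4}\hat F\in L^2$ for every $k$. Together with the bounds on $\partial_\varphi^kF$, this puts $F$ in every Sobolev space. Thus $H$ agrees almost everywhere on $U\times I$ with a smooth function. By (\ref{per}), the same holds on $\{(x+v,v):(x,v)\in U\times I\}$.

Each point of $\Omega$ therefore has an open neighbourhood $V$, and there is a non-trivial closed arc $J$, such that $H$ agrees almost everywhere on $V\times J$ with a continuous function $H^*$. By analyticity, restriction to $J$ is injective on $\F_K$. It is thus a homeomorphism onto a compact subset of $\mathcal C(J)$. This subset contains $H^*(x,\cdot)$ for almost every $x\in V$, hence for every $x\in V$. Inverting the restriction gives a continuous version of $x\mapsto H(x,\cdot)$ on $V$. These versions agree on overlaps, and (\ref{per}) extends by continuity.
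\fin

We keep this version of $H$. A \emph{Nash function} is a real-analytic function that locally satisfies a non-trivial polynomial equation; on circles we use rational charts. Nash maps are stable under composition, differentiation and local inversion \cite[Chapters 2 and 8]{BCR}.

\begin{lem}\label{nash}
For $(x_0,v_0)$ in a dense subset of $U\times I$, every neighbourhood of $x_0$ contains an open disc $W\subset U$ such that $H$ is Nash on $W\times\Sp^1$ and on $(W+v_0)\times\Sp^1$.
\end{lem}
\pf
\emph{Step 1: parameters.} If $q_1,\dots,q_n\in\mathcal Q$ are pairwise non-proportional, the functions $\sqrt{q_j(1,t)}$ are linearly independent over $\R(t)$. Indeed, the polynomials $q_j(1,t)$ have disjoint pairs of simple non-real roots. Analytic continuation around a root of one of them changes the sign of its square root and of no other.

Consequently, each element of $\F_K$ belongs to exactly one of the following four families $\Phi(\alpha,\cdot)$, with a unique parameter $\alpha$:
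\[
\sqrt q-\sqrt r\quad(\alpha=(q,r)\text{ non-proportional}),\qquad
\sqrt q,\quad-\sqrt q\quad(\alpha=q),\qquad 0.
\]
In each case $\alpha$ ranges over an open subset of $\R^n$, with $n=6,3,3,0$, and $\Phi$ is Nash. The functions $\partial_{\alpha_i}\Phi(\alpha,\cdot)$ are linearly independent. This is clear for the last three families. For the first, a relation reads $(\dot q/q)\sqrt q=(\dot r/r)\sqrt r$ with quadratic forms $\dot q,\dot r$, and it forces $\dot q=\dot r=0$.

The proportional pairs in $K^2$ form a compact set, so the set of $x$ for which $H(x,\cdot)$ is in the first family is open. On it, $\alpha$ is continuous in $x$, by uniqueness and compactness of $K^2$. On its complement, the family is determined by the sign of $H(x,(1,0))$, and $q=H(x,\cdot)^2$ in the second and third families. Hence there is a dense open set $\Omega_0\subset\Omega$ near each point of which
\[
H(x,v)=\Phi(\alpha(x),v)
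\]
with a single family $\Phi$ and a continuous map $\alpha$. The pairs $(x_0,v_0)\in U\times I$ such that $x_0$ and $y_0=x_0+v_0$ lie in $\Omega_0$ are dense. Fix one.

\emph{Step 2: two transport rules.} Let $j^mH$ be the vector of partial derivatives of $H$ in $(x,\varphi)$ of order at most $m$. Let $z_0\in\{x_0,y_0\}$. By Lemma \ref{smooth}, $H$ is smooth near $(z_0,v_0)$.

The functions $\partial_{\alpha_i}\Phi(\alpha(z_0),\cdot)$ are analytic and independent. So there are orders $k_1,\dots,k_n$ for which the matrix $(\partial_\varphi^{k_j}\partial_{\alpha_i}\Phi)$ is invertible at $(\alpha(z_0),v_0)$. By local inversion and continuity of $\alpha$, there is a Nash map $\Psi$ with
\[
\alpha(z)=\Psi\big(v,\partial_\varphi^{k_1}H(z,v),\dots,\partial_\varphi^{k_n}H(z,v)\big)
\]
for $(z,v)$ near $(z_0,v_0)$. In particular, $\alpha$ is smooth near $z_0$, and $v\mapsto j^mH(z_0,v)$ is Nash for every $m$.

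Let $k$ bound the orders used at $x_0$ and at $y_0$. Insert the last formula in $H(z,w)=\Phi(\alpha(z),w)$ and differentiate in $(z,w)$. This gives Nash maps $A_m^{z_0}$ such that
\begin{equation}\label{turn}
j^mH(z,w)=A_m^{z_0}\big(v,w,j^{m+k}H(z,v)\big)
\end{equation}
for $(z,v)$ near $(z_0,v_0)$ and all $w\in\Sp^1$. For the zero family, take $A_m^{z_0}=0$. On the other hand, differentiating (\ref{per}) gives
\begin{equation}\label{jump}
j^mH(x+v,v)=L_m(v)\,j^mH(x,v),\qquad(x,v)\in U\times I,
\end{equation}
where the matrix $L_m(v)$ and its inverse are polynomial in $v$.

\emph{Step 3: a chain of two segments.} Let $v,w$ lie in a small arc around $v_0$, and let $w'\in\Sp^1$. Consider the sequence
\begin{gather*}
j^{2k}H(x_0,v),\qquad j^{2k}H(x_0+v,v),\qquad j^kH(x_0+v,w),\\
j^kH(x_0+v-w,w),\qquad H(x_0+v-w,w').
\end{gather*}
The first term is Nash in $v$. Using (\ref{jump}), (\ref{turn}) at $y_0$, (\ref{jump}) again and (\ref{turn}) at $x_0$, we see in turn that each term is Nash in $(v,w,w')$.

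The map $(v,w)\mapsto x_0+v-w$ has an invertible differential when $v\ne\pm w$. Inverting it near such a pair, close to $(v_0,v_0)$, shows that $H$ is Nash on $W\times\Sp^1$ for a disc $W$ as close to $x_0$ as we wish. Finally, for $y\in W+v_0$,
\[
H(y,w')=A_0^{y_0}\big(v_0,w',L_k(v_0)j^kH(y-v_0,v_0)\big),
\]
which is Nash in $(y,w')$.
\fin

\begin{lem}\label{flow}
For every $w\in\Sp^1$, $w\cdot\nabla_xH(\cdot,w)=0$ on $U$ in the sense of distributions.
\end{lem}
\pf
Take $x_0,v_0,W$ as in Lemma \ref{nash}. Let $Z$ and $Z'$ be the Zariski closures in $\R^2\times\Sp^1\times\R$ of the graphs of $H$ over $W\times\Sp^1$ and $(W+v_0)\times\Sp^1$. These graphs are connected and analytic, so each has the same Zariski closure as any of its non-empty open pieces. Consider the polynomial automorphisms
\[
\tau_t(x,v,h)=(x+tv,v,h),\qquad\iota(x,v,h)=(x,-v,h).
\]
Identity (\ref{per}), for $v$ near $v_0$, gives $\tau_1Z=Z'$. Since $H$ is even in $v$, we also have $\iota Z=Z$ and $\iota Z'=Z'$. Now $\iota\tau_1=\tau_{-1}\iota$, whence
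\[
\tau_1Z=\iota\tau_1Z=\tau_{-1}Z,\qquad\text{that is,}\qquad\tau_2Z=Z.
\]
If a polynomial $P$ vanishes on $Z$ and $\zeta\in Z$, the polynomial $t\mapsto P(\tau_t\zeta)$ vanishes on $2\Z$, hence identically. Thus $Z$ is invariant under every $\tau_t$.

As $H$ is Nash, we can choose $P$ vanishing on $Z$ such that $P(x,v,\cdot)\not\equiv0$ for a dense set of $(x,v)\in W\times\Sp^1$. For such a pair and small $t$, invariance gives
\[
P\big(x,v,H(x+tv,v)\big)=0.
\]
The continuous function $t\mapsto H(x+tv,v)$ then takes finitely many values near $0$, so it is constant there. Therefore $v\cdot\nabla_xH=0$ on $W\times\Sp^1$. The discs $W$ have a dense union in $U$, and $H$ is smooth on $U\times I$, so this equation holds on $U\times I$.

For $\psi\in\mathcal C_c^\infty(U)$, the function $w\mapsto\int H(x,w)\,w\cdot\nabla\psi(x)\,dx$ is analytic on $\Sp^1$ and vanishes on $I$. It vanishes identically.
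\fin

\noindent{\bf Proof of Proposition \ref{rigid}.}
Let $\mathcal O$ be as in Definition \ref{adm}, and put
\[
H(x,v)=\|J_\theta(x)v\|-\|J_\eta(x)v\|.
\]
The quadratic forms involved stay in a compact set of positive definite forms when $x$ stays bounded. Each point of $D$ lies in an open ball $B$ such that $B\times C\subset\mathcal O$ for some open spherical cap $C$. For $v\in C$, Rademacher's and Fubini's theorems give
\begin{equation}\label{mean}
\int_0^\ell H(x+tv,v)\,dt=c\qquad\text{for almost all }x\in B.
\end{equation}
Taking the distributional derivative in the direction $v$, we obtain $H(x+\ell v,v)=H(x,v)$ for almost all $x\in B$.

Fix $w\in\Sp^{d-1}$, and choose a vector plane $\mathcal P$ that contains $w$ and meets $C$. By Fubini's theorem, for almost every $a\in\mathcal P^\perp$, the function $(x,v)\mapsto H(a+\ell x,v)$ on $\mathcal P\times(\mathcal P\cap\Sp^{d-1})$ satisfies (\ref{per}) with
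\[
U=\{x\in\mathcal P:a+\ell x\in B\},\qquad I=C\cap\mathcal P.
\]
Apply Lemma \ref{flow} on the non-empty slices and integrate in $a$. This gives $w\cdot\nabla_xH(\cdot,w)=0$ on $B$. As the balls $B$ cover $D$, the equation holds on $D$, for every $w$.

Return to $B\times C$. For $v\in C$ and $0\le t\le\ell$, we have $B+tv\subset D$. Hence, for $\psi\in\mathcal C_c^\infty(B)$, the integral $\int H(x+tv,v)\psi(x)\,dx$ does not depend on $t\in[0,\ell]$. By (\ref{mean}), $H=c/\ell$ almost everywhere on $B\times C$. Analyticity in $v$ now yields
\begin{equation}\label{point}
\|J_\theta(x)v\|-\|J_\eta(x)v\|=c/\ell\quad\text{for almost all $x\in D$ and all $v\in\Sp^{d-1}$.}
\end{equation}

Suppose that $c=0$. Then $\eta\circ\theta^{-1}$ has an orthogonal Jacobian matrix almost everywhere on $\theta(D)$. This map and its inverse are therefore locally $1$-Lipschitz, so it preserves distances on small balls. It is locally an affine isometry, and this isometry is the same everywhere because $\theta(D)$ is connected.

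Suppose that $c\ne0$. In each vector plane, the linear independence established in Lemma \ref{nash} and (\ref{point}) force both quadratic forms to be multiples of $\|v\|^2$. Thus $\theta$ and $\eta$ are $1$-quasiconformal on $D$. Such maps are holomorphic or antiholomorphic if $d=2$, and are restrictions of M\"obius transformations if $d\ge3$ (Weyl's lemma and Liouville's theorem; see \cite{Ge,IM}). Their scale factors $\lambda,\mu$ are smooth, positive, and satisfy $\lambda-\mu=c/\ell$.

If $d=2$, then $\log\lambda$ and $\log\mu$ are harmonic, so
\[
\lambda\Delta\lambda=\|\nabla\lambda\|^2=\|\nabla\mu\|^2=\mu\Delta\mu=\mu\Delta\lambda.
\]
Hence $\Delta\lambda=0$ and $\nabla\lambda=\nabla\mu=0$. If $d\ge3$, each factor is either constant or of the form $a\|x-x_*\|^{-2}$, and $\lambda-\mu=c/\ell$ is an identity of rational functions. If one factor were non-constant, both would be, and letting $\|x\|\to\infty$ would give $c=0$. In all cases the factors are constant, and both maps are similarities on $D$.
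\fin

\noindent{\bf Proof of Theorem \ref{main}.}
Assume (i) and let $\rho\in G$. By (\ref{seg}), $|\theta\circ\rho(S)|_1=|\theta(S)|_1$ for all $S\in\T$. Proposition \ref{rigid} gives an affine isometry $\sigma$ such that $\theta\circ\rho=\sigma\circ\theta$ on the domain of $\T$, hence on $B_R$ by continuity. Evaluating at $0$ shows that $\sigma\in O(d)$. Proposition \ref{spiral} then gives (ii), and also shows that (ii) implies (iii). Finally, (iii) implies (i), since the means are finite by (\ref{seg}).
\fin

We now turn to test sets with non-empty interior. The first corollary contains the implication from $\chi$-isotropy to spiral form in \cite[Theorem 4.4]{F}.

\begin{cor}\label{boxes}
Assume \textbf{(A)}, and assume that $m_\theta(T)$ exists and is finite for $T\in\mathcal B$. Then $\theta$ is $\chi$-isotropic for $(\mathcal B,G)$ if and only if it is spiral on $\R^d$. In the planar Gaussian setting, one level, one irrational rotation and the copies of a square and of the corresponding domino therefore suffice.
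\end{cor}
\pf
Apply Lemma \ref{incl} to $\theta$ and $\theta\circ\rho$ for $\rho\in G$, and then Theorem \ref{main}. The converse follows from Proposition \ref{spiral}.
\fin

A \emph{T-tetromino} is the union of a square of side $\ell$ and of three of the four congruent squares that share a side with it.

\begin{cor}\label{tee}
In the planar Gaussian setting, fix a level $u$ and an irrational rotation $\rho$. Then $\theta$ is spiral on $\R^2$ if and only if $m_\theta(\rho(T))=m_\theta(T)$ for every T-tetromino $T$.
\end{cor}
\pf
The means exist by (\ref{add}) and (\ref{rect}), and necessity follows from Proposition \ref{spiral}. For sufficiency, rescale so that $\ell=1$. Put $\eta=\theta\circ\rho$ and $\delta=m_\theta-m_\eta$.

Let $Q$ be a unit square and let $Q_1,\dots,Q_4$ be the dominoes formed by $Q$ and one adjacent square. The union of any three of them is a T-tetromino, so (\ref{add}) gives
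\[
\sum_{j\ne i}\delta(Q_j)=2\delta(Q),\qquad i=1,\dots,4.
\]
Hence $\delta(Q_j)=\frac23\delta(Q)$. It follows that adjacent squares have the same value of $\delta$, and that each side $S$ of $Q$ satisfies $\delta(S)=\frac43\delta(Q)$. Formulas (\ref{seg}) and (\ref{rect}) now give
\[
\delta(Q)=\frac83\delta(Q)+\int_Qh,\qquad h=\frac{u\,e^{-u^2/2}}{(2\pi)^{3/2}}\big(|\det J_\theta|-|\det J_\eta|\big).
\]
Thus $\delta(Q)=-\frac35\int_Qh$.

Let $k_v$ be the indicator of the centered unit square with sides parallel to $v$ and $v^\perp$. We have shown that the continuous function $h*k_v$ is periodic under $\Z v+\Z v^\perp$. If $a_v$ is its mean, then $h*k_v*k_v=a_v$. Consequently,
\[
(h*k_v)*k_w*k_w=a_w\qquad\text{for all }v,w\in\Sp^1.
\]
For each $\xi\ne0$ there is $w$ with $\hat k_w(\xi)\ne0$. Comparing Fourier coefficients shows that $h*k_v$ is constant and that $a_v=a_w$.

So $\delta$ takes a single value on unit segments. By (\ref{seg}) and Proposition \ref{rigid}, either $\theta\circ\rho=\sigma\circ\theta$ with $\sigma\in O(2)$, or $\theta$ is a linear similarity. In the first case $\theta$ is spiral by Proposition \ref{spiral}, and in the second it is spiral by definition.
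\fin

\begin{rem}\rm
Irrationality is necessary. If $\rho$ has order $n$ and $g\in\mathcal C_c^\infty(0,\infty)$ is non-zero with $n|g|<1$, then $re^{i\varphi}\mapsto re^{i(\varphi+g(r)\sin n\varphi)}$ is a smooth deformation that commutes with $\rho$ and is not spiral. We do not know whether the copies of a single rectangle characterize spiral deformations.
\end{rem}

\section{Identification of $\theta$ at a fixed scale}

\subsection{Uniqueness}

By (\ref{seg}), the means over segments do not change when $\theta$ is composed on the left with an isometry. When $X$ is unknown, a dilation can also be transferred from $\theta$ to $X$. These are the only ambiguities.

\begin{thm}\label{ident}
Let $d\ge2$ and let $(X,u)$ and $(Y,u')$ satisfy \textbf{(A)}. Let $\theta,\eta$ be deformations and let $\T$ be an admissible family of segments of length $\ell$, with domain $D$. Suppose that
\[
\E[\chi(A_u(X_\theta,S))]=\E[\chi(A_{u'}(Y_\eta,S))]\qquad\text{for all }S\in\T.
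\]
Then $\eta=\sigma\circ\theta$ on $\overline D$ for a similarity $\sigma$. If $X$ and $Y$ have the same law and $u=u'$, then $\sigma$ is an isometry.
\end{thm}
\pf
Let $(p,\kappa)$ and $(p',\kappa')$ be the constants in (\ref{seg}) for the two pairs. The deformations $\kappa\theta$ and $\kappa'\eta$ satisfy the hypothesis of Proposition \ref{rigid} with $c=p'-p$. In both cases of that proposition, $\eta\circ\theta^{-1}$ is a similarity on $\theta(D)$. If $(p,\kappa)=(p',\kappa')$, it is an isometry. The identity extends to $\overline D$ by continuity.
\fin

By the formula in the proof of Lemma \ref{incl}, the conclusion holds on $\R^d$ with $\mathcal B$ in place of $\T$, provided that the means over these boxes exist and are finite.

\subsection{Optimality}

For $R\ge\ell$, Theorem \ref{ident} identifies $\theta$ on $B_R$ from the segments of length $\ell$ contained in $B_R$. A smaller ball is still covered by such segments if $R>\ell/2$, but this is not enough.

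\begin{ex}\label{sharp}\rm
Let $d$ be even, identify $\R^d$ with $\mathbb C^{d/2}$, and let $\ell/2<R<\ell$. Choose a non-zero real function $g\in\mathcal C_c^\infty(0,\ell-R)$, and define the smooth deformations
\[
\theta_\pm(x)=e^{\pm ig(\|x\|)}x.
\]
They agree on $B_R\setminus B_{\ell-R}$ but not on $B_R$, so they do not differ by a similarity on $B_R$.

Both endpoints of a segment of length $\ell$ in $B_R$ have norm greater than $\ell-R$. Its intersection with $\overline{B_{\ell-R}}$ is therefore empty or a full chord $\{a+tv:|t|\le t_0\}$, with $a\perp v$ and $\|v\|=1$. With $r=\|a+tv\|$,
\[
\|J_{\theta_\pm}(a+tv)v\|^2=1\pm2t\,\frac{g'(r)}r\,(ia)\cdot v+t^2g'(r)^2.
\]
The substitution $t\mapsto-t$ exchanges the two signs. By (\ref{seg}), $m_{\theta_+}(S)=m_{\theta_-}(S)$ for every segment $S\subset B_R$ of length $\ell$ and every pair $(X,u)$ satisfying \textbf{(A)}.

In even dimension, identification on $B_R$ thus holds exactly when $R\ge\ell$. We do not know the optimal radius in odd dimension, nor for Theorem \ref{main}.
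\end{ex}

\begin{ex}\rm
In the plane, the domino cannot be omitted for identification. Let $\theta=\mathrm{diag}(2,1)$ and $\eta=\mathrm{diag}(1,2)=\rho\circ\theta\circ\rho^{-1}$, where $\rho$ is the quarter turn. For every square $Q$, the set $\rho^{-1}(Q)$ is a translate of $Q$. Hence $\eta(Q)$ is the image of $\theta(Q)$ under a rotation followed by a translation. In the planar Gaussian setting, $m_\theta$ and $m_\eta$ therefore agree on all squares and at all levels, although $\eta\circ\theta^{-1}$ is not a similarity.
\end{ex}

\end{document}
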